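# Geršgorin-type intervals for $C$-eigenvalues of piezoelectric-type tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li located the $C$-eigenvalues of a piezoelectric-type tensor in an interval $[-\rho,\rho]$ centred at the origin. We ask whether these eigenvalues can be separated, as in Geršgorin's theorem, by intervals whose centres come from the diagonal entries $a_{ijj}$. We show that they lie in a union of such intervals, whose radius is the number $\rho$ of the off-diagonal part, and that every component of the union contains a $C$-eigenvalue. The main step is a perturbation theorem. If $\mathcal D$ has commuting slices, then every $C$-eigenvalue of $\mathcal D+\mathcal E$ is within $\frac{8}{\sqrt{37}}\lambda^*(\mathcal E)$ of a $C$-eigenvalue of $\mathcal D$, where $\lambda^*(\mathcal E)$ is the largest $C$-eigenvalue of $\mathcal E$. This constant is best possible in every dimension $n\ge2$. In the reverse direction the best constant has order $n$.

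## 1. Introduction

The $C$-eigenvalues of Chen, Jákli and Qi [1] describe the stationary values of the polarization of a crystal under a unit uniaxial stress. Throughout, $n\ge 2$, $N=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1** ([1]). A tensor $\mathcal A=(a_{ijk})\in\mathbb R^{n\times n\times n}$ is of *piezoelectric type* if its slices $A_i=(a_{ijk})_{j,k\in N}$ are symmetric matrices. Write
$$\mathcal Ayy=(y^TA_iy)_{i\in N},\qquad x\mathcal Ay=\sum_{i\in N}x_iA_iy .$$
A real number $\lambda$ is a *$C$-eigenvalue* of $\mathcal A$ if there are unit vectors $x,y\in\mathbb R^n$ with
$$\mathcal Ayy=\lambda x,\qquad x\mathcal Ay=\lambda y. \tag{1}$$

We denote the set of $C$-eigenvalues by $\sigma(\mathcal A)$.

**Property 1** ([1]). The set $\sigma(\mathcal A)$ is nonempty and symmetric about $0$. Its largest element is
$$\lambda^*(\mathcal A)=\max\{x^T(\mathcal Ayy):\|x\|=\|y\|=1\}.$$

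Since $\sum_i x_iA_i$ is symmetric, it follows that all unit vectors $x,y$ satisfy
$$\|\mathcal Ayy\|\le\lambda^*(\mathcal A),\qquad \|x\mathcal Ay\|\le\lambda^*(\mathcal A). \tag{2}$$

**Property 2** (Li and Li [2]). Let $R^{(1)}_i(\mathcal A)=\sum_{l,k}|a_{ilk}|$ and $R^{(3)}_j(\mathcal A)=\sum_{l,k}|a_{lkj}|$. Then $\sigma(\mathcal A)\subseteq[-\rho(\mathcal A),\rho(\mathcal A)]$, where
$$\rho(\mathcal A)=\max_{i,j\in N}\big(R^{(1)}_i(\mathcal A)R^{(3)}_j(\mathcal A)\big)^{1/2}.$$

A second radius $\rho_{\min}$ is obtained in [2] by minimizing over the subsets of $N$. The subsets $\emptyset$ and $N$ give $\rho_{\min}\le\min\{\rho,\max_jR_j^{(3)}\}$.

Further localization sets were given in [3, 4, 5, 6]. To our knowledge, this line of work bounds $|\lambda|$ from above and does not separate the $C$-eigenvalues from one another. The perturbation bounds of Liu, Liu and Shi [7], such as $|\lambda^*(\mathcal A+\mathcal E)-\lambda^*(\mathcal A)|\le\lambda^*(\mathcal E)$, concern only the largest one.

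Two results on other spectra are close to ours. Auddy and Yuan [8] proved a dimension-free bound, with constant $17$, for the essential singular values of two tensors that are both orthogonally decomposable. Evert and De Lathauwer [9] proved an analogue of the Bauer–Fike theorem [10] for joint generalized eigenvalues.

Property 2 is proved by Geršgorin's method, but its interval has no centre other than $0$. This suggests a question: *are there centres, determined by the entries $a_{ijj}$, such that every $C$-eigenvalue is within $\rho(\mathcal E)$ of a centre, where $\mathcal E$ consists of the remaining entries?*

We show that there are (Theorem 2). Up to sign, the centres are the distances from the origin to the convex hulls of sets of diagonal fibres. The proof rests on a sharp Bauer–Fike theorem for all $C$-eigenvalues, in which one tensor has commuting slices and the other is arbitrary (Theorem 1). Theorem 3 gives a sharp converse. Section 3 shows that commutativity cannot be dropped, and that with these centres $\rho$ cannot be replaced by $\rho_{\min}$.

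## 2. Main results

All tensors below are of piezoelectric type. We call $\mathcal D$ *slice-diagonal* if all its slices are diagonal matrices. Then there are vectors $w_1,\dots,w_n\in\mathbb R^n$, the *diagonal fibres* of $\mathcal D$, such that
$$\mathcal Dyy=\sum_{j\in N}y_j^2w_j,\qquad (x\mathcal Dy)_j=(x^Tw_j)\,y_j. \tag{3}$$
These vectors need not be orthogonal or linearly independent. Put $W=(w_1,\dots,w_n)$.

For a nonempty set $S\subseteq N$, let $P_S$ be the set of probability vectors in $\mathbb R^n$ supported in $S$, and define
$$d_S=\min_{p\in P_S}\|Wp\|=\operatorname{dist}\big(0,\operatorname{conv}\{w_j:j\in S\}\big).$$
We fix a minimizer $p^S\in P_S$. For $t\ge0$, let
$$\Gamma(t)=\bigcup_{\emptyset\ne S\subseteq N}\Big([d_S-t,\ d_S+t]\cup[-d_S-t,\ -d_S+t]\Big).$$

The first lemma identifies the centres. Part (a) is due to Liu and Mo [11]. Part (b) is the real form of Kirwan's description of the critical values of the squared norm of a torus moment map [12]. For orthogonal fibres, see also [13]. We include the short proofs.

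**Lemma 1.** (a) *A number $\lambda\ge0$ belongs to $\sigma(\mathcal A)$ if and only if $\lambda^2$ is a critical value of $\|\mathcal Ayy\|^2$ on the unit sphere.*

(b) *If $\mathcal D$ is slice-diagonal, then $\sigma(\mathcal D)=\{\pm d_S:\emptyset\neq S\subseteq N\}$.*

*Proof.* (a) The gradient of $\|\mathcal Ayy\|^2$ is $4(\mathcal Ayy)\mathcal Ay$. Under (1) it equals $4\lambda^2y$, so $y$ is critical.

Conversely, let $y$ be critical with value $\lambda^2$. If $\lambda>0$, put $x=\mathcal Ayy/\lambda$. Then $x\mathcal Ay$ is a multiple of $y$, and the factor is $x^T(\mathcal Ayy)=\lambda$. If $\lambda=0$, the linear map $x\mapsto x\mathcal Ay$ takes values in $y^\perp$, so it vanishes at some unit vector $x$. In both cases (1) holds.

(b) Suppose that (1) holds for $\mathcal D$ with $\lambda\ge0$, and let $S$ be the support of $y$. By (3), $x^Tw_j=\lambda$ for $j\in S$. Hence $\|Wp\|\ge\lambda$ on $P_S$, with equality for $p_j=y_j^2$. Thus $\lambda=d_S$.

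Conversely, given $S$, put $y_j=(p^S_j)^{1/2}$. If $d_S=0$, then $y$ minimizes $\|\mathcal Dyy\|^2$ and (a) applies. Otherwise put $x=Wp^S/d_S$. By the minimality of $p^S$, the numbers $x^Tw_j$ with $p_j^S>0$ are all equal. Their weighted mean is $d_S$, so (1) holds with $\lambda=d_S$. ∎

The next lemma reduces a problem about $n$ fibres to a problem about two vectors. It is the reason why our constant does not depend on $n$.

**Lemma 2.** *Let $a<b$, and suppose that no $d_S$ lies in $(a,b)$. Then every $p\in P_N$ with $a<\|Wp\|<b$ can be written as*
$$p=\alpha p'+\beta p'',\qquad p',p''\in P_N,\quad \alpha,\beta>0,\quad\alpha+\beta=1,$$
*where $\|Wp'\|\ge b$ and $\|Wp''\|\le a$.*

*Proof.* Start with $q=p$. As long as $q\ne0$ and its support $S$ satisfies $d_S\le a$, replace $q$ by $q-tp^S$, where $t>0$ is the largest number that keeps this vector nonnegative. The support shrinks at each step, so the process ends with
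$$p=q+\sum_m t_mp^{S_m},\qquad d_{S_m}\le a .$$
At that point either $q=0$ or the support $S$ of $q$ has $d_S\ge b$.

Put $\alpha=\sum_jq_j$ and $\beta=\sum_mt_m=1-\alpha$. Then $\|Wq\|\ge\alpha b$, and $\|W(p-q)\|\le\beta a$ by the triangle inequality. Since $a<\|Wp\|<b$, neither $\alpha$ nor $\beta$ is zero. Take $p'=q/\alpha$ and $p''=(p-q)/\beta$. ∎

**Lemma 3.** *Let $\delta>0$, and let $x,u,v\in\mathbb R^n$ satisfy $\|x\|=1$, $\|u\|\ge\lambda+\delta$ and $\|v\|\le\lambda-\delta$. For $\alpha,\beta\ge0$ with $\alpha+\beta=1$, put*
$$U=\|\alpha u+\beta v-\lambda x\|^2,\qquad V=\alpha(x^Tu-\lambda)^2+\beta(x^Tv-\lambda)^2 .$$
*Then $U+2V\ge\frac{111}{64}\delta^2$.*

*Proof.* By scaling we may take $\delta=1$. Write
$$u=(\lambda+h)x+u',\qquad v=(\lambda-g)x+v',\qquad u',v'\perp x .$$
From $|\lambda-g|\le\lambda-1$ we get $1\le g\le2\lambda-1$. If $|h|\ge1$, then $V\ge1$ and we are done. So let $|h|<1$. The assumptions on $u$ and $v$ give
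$$\|u'\|^2\ge(1-h)(2\lambda+1+h),\qquad \|v'\|^2\le(g-1)(2\lambda-1-g).$$

Consider the nonnegative numbers
$$a_1=\alpha^2(1-h),\quad a_2=\beta^2(g-1),\quad b_1=2\lambda+1+h,\quad b_2=2\lambda-1-g .$$
Here $b_1-b_2=2+h+g>0$. We claim that
$$\|\alpha u'+\beta v'\|^2\ge(a_1-a_2)(b_1-b_2). \tag{4}$$
This is clear if $a_1\le a_2$. Otherwise $\|\alpha u'+\beta v'\|\ge\sqrt{a_1b_1}-\sqrt{a_2b_2}\ge0$, and (4) follows from the identity behind Aczél's inequality,
$$\big(\sqrt{a_1b_1}-\sqrt{a_2b_2}\big)^2=(a_1-a_2)(b_1-b_2)+\big(\sqrt{a_1b_2}-\sqrt{a_2b_1}\big)^2 .$$

Put $s=\alpha-\beta\in[-1,1]$. By (4),
$$
\begin{aligned}
U&\ge(\alpha h-\beta g)^2+\big(\alpha^2(1-h)-\beta^2(g-1)\big)(2+h+g)\\
&=2(\alpha^2+\beta^2)+(\alpha^2-\beta^2)(g-h)-hg\\
&=1+(s-h)(s+g).
\end{aligned}
$$
Hence
$$U+2V\ge1+(s-h)(s+g)+(1+s)h^2+(1-s)g^2 .$$
For $g\ge1$, the derivative of the right side in $g$ is $s-h+2(1-s)g\ge2-s-h>0$. We may therefore put $g=1$, which gives
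$$U+2V\ge\frac{111}{64}+\Big(s-\frac18\Big)^2+(1+s)\Big(h-\frac12\Big)^2\ge\frac{111}{64}.\qquad ∎$$

We can now prove the perturbation theorem.

**Theorem 1.** *Let $\mathcal A=\mathcal D+\mathcal E$, where the slices of $\mathcal D$ commute. Then every $\lambda\in\sigma(\mathcal A)$ satisfies*
$$\operatorname{dist}\big(\lambda,\sigma(\mathcal D)\big)\le\frac{8}{\sqrt{37}}\,\lambda^*(\mathcal E). \tag{5}$$
*For every $n\ge2$, equality occurs for some $\mathcal D$, $\mathcal E\neq0$ and $\lambda$.*

*Proof.* Conjugating all slices by one orthogonal matrix does not change the $C$-eigenvalues. So we may assume that $\mathcal D$ is slice-diagonal. We may also assume that $\lambda\ge0$ and that $\delta=\operatorname{dist}(\lambda,\sigma(\mathcal D))>0$.

Let $x,y$ satisfy (1), and put $\varepsilon=\lambda^*(\mathcal E)$ and $p_j=y_j^2$. By (2) and (3),
$$\|Wp-\lambda x\|=\|\mathcal Eyy\|\le\varepsilon,\qquad \sum_{j}p_j(x^Tw_j-\lambda)^2=\|x\mathcal Ey\|^2\le\varepsilon^2. \tag{6}$$
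If $\|Wp\|\notin(\lambda-\delta,\lambda+\delta)$, the first inequality gives $\delta\le\varepsilon$, and (5) holds.

Otherwise, by Lemma 1(b), we can apply Lemma 2 with $a=\lambda-\delta$ and $b=\lambda+\delta$. Take $u=Wp'$ and $v=Wp''$ in Lemma 3. Then $U\le\varepsilon^2$ by (6). By Jensen's inequality and (6),
$$V\le\sum_j(\alpha p_j'+\beta p''_j)(x^Tw_j-\lambda)^2\le\varepsilon^2 .$$
Thus $\frac{111}{64}\delta^2\le3\varepsilon^2$, which is (5).

For equality, first let $n=2$. Let $\mathcal D$ have the fibres $w_1=(2,0)^T$ and $w_2=0$, so that $\sigma(\mathcal D)=\{0,\pm2\}$. Put
$$z=\Big(\frac34,\frac{\sqrt7}4\Big)^T,\qquad f=z-\mathcal Dzz=\Big(-\frac38,\frac{\sqrt7}4\Big)^T .$$
Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal E$ be the tensor of the symmetric trilinear form
$$(z_1,z_2,z_3)\mapsto\operatorname{Re}\big(\bar f\,\bar z^{\,2}z_1z_2z_3\big).$$
Then $\mathcal Ezz=f$ and $\lambda^*(\mathcal E)=\|f\|=\sqrt{37}/8$. The tensor $\mathcal A$ is symmetric in all three indices, so $z\mathcal Az=\mathcal Azz=z$. Hence $1\in\sigma(\mathcal A)$, and both sides of (5) equal $1$. For $n>2$, pad the tensors with zeros. ∎

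The constant $8/\sqrt{37}=1.3151\ldots$ exceeds the constant $1$ for symmetric matrices. But it is smaller than $\sqrt2$, and this is enough to answer our question.

**Theorem 2.** *Given $\mathcal A$, form $d_S$ and $\Gamma(t)$ from the fibres $w_j=(a_{1jj},\dots,a_{njj})^T$. Let $\mathcal E=(e_{ijk})$ be obtained from $\mathcal A$ by setting all entries $a_{ijj}$ to zero. Let $\nu$ be the largest eigenvalue of the matrix with entries $\nu_{jk}=(\sum_ie_{ijk}^2)^{1/2}$, and put*
$$r=\frac8{\sqrt{37}}\min\Big\{\nu,\ \frac{\rho(\mathcal E)}{\sqrt2}\Big\}.$$
*Then*
$$\sigma(\mathcal A)\subseteq\Gamma\Big(\frac8{\sqrt{37}}\lambda^*(\mathcal E)\Big)\subseteq\Gamma(r)\subseteq\Gamma\big(\rho(\mathcal E)\big). \tag{7}$$

*Proof.* The first inclusion follows from Theorem 1 and Lemma 1(b). The last holds because $8<\sqrt{74}$.

For the middle inclusion, let $\|y\|=1$. The triangle inequality gives
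$$\|\mathcal Eyy\|\le\sum_{j,k}\nu_{jk}|y_j||y_k|\le\nu .$$
Since $e_{ijj}=0$ and $|y_jy_k|\le\frac12$ for $j\ne k$,
$$\max_i|(\mathcal Eyy)_i|\le\tfrac12\max_iR_i^{(1)}(\mathcal E).$$
By the symmetry of the slices,
$$\sum_i|(\mathcal Eyy)_i|\le\sum_{i,j,k}|e_{ijk}|\frac{y_j^2+y_k^2}2=\sum_kR_k^{(3)}(\mathcal E)\,y_k^2\le\max_kR^{(3)}_k(\mathcal E).$$
The product of the last two bounds gives $\|\mathcal Eyy\|^2\le\rho(\mathcal E)^2/2$. Hence $\lambda^*(\mathcal E)\le\min\{\nu,\rho(\mathcal E)/\sqrt2\}$. ∎

**Remark 1.** If all $a_{ijj}$ vanish, the last set in (7) is the interval of Property 2. If all other entries vanish, every set in (7) equals $\sigma(\mathcal A)$. Each of the $2^n-1$ numbers $d_S$ is found by a convex quadratic program.

**Remark 2.** For $n\ge4$, the constant in the first inclusion of (7) is best possible, even though $\mathcal E$ now has zero diagonal. Take $\mathcal D,\mathcal E,z$ from the case of equality in Theorem 1. Form the tensor of dimension $4$ with slices
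$$\begin{pmatrix}D_i&E_i\\E_i&D_i\end{pmatrix}\quad(i=1,2)$$
and two zero slices. It has the $C$-eigenvalue $1$, with $x=(z,0)$ and $y=(z,z)/\sqrt2$. Its centres are $0$ and $\pm2$, and its off-diagonal part has $\lambda^*=\sqrt{37}/8$. For $n>4$, pad with zeros.

We next show that no component of these sets is superfluous. The continuity argument used for matrices is not available, because $C$-eigenvalues can disappear under perturbation (see Example (V)). We use instead the linking method of critical point theory [14].

**Lemma 4.** *Let $\mathcal A=\mathcal D+\mathcal E$ with $\mathcal D$ slice-diagonal, and put $\varepsilon=\lambda^*(\mathcal E)$. Let $T\subseteq N$ be nonempty, and suppose that $d_{T\cup\{j\}}<d_T-2\varepsilon$ for all $j\notin T$. Then $\mathcal A$ has a $C$-eigenvalue in $[d_T-\varepsilon,d_T+\varepsilon]$.*

*Proof.* On the unit sphere put $F(y)=\|\mathcal Dyy\|$ and $G(y)=\|\mathcal Ayy\|$. By (2), $|F-G|\le\varepsilon$. If $T=N$, then $\min F=d_N$, and $\min G$ is the required $C$-eigenvalue by Lemma 1(a).

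Now let $J=N\setminus T$ be nonempty. Put
$$b=d_T,\qquad a=\max_{j\in J}d_{T\cup\{j\}},\qquad q^j=p^{T\cup\{j\}}\quad(j\in J).$$
Since $a<b$, we have $q_j^j>0$. For $\xi$ in the closed unit ball $B$ of $\mathbb R^J$, let
$$p(\xi)=(1-\|\xi\|^2)\,p^T+\sum_{j\in J}\xi_j^2q^j ,$$
where $p^T$ is the minimizer fixed for the set $T$. Define a continuous map $\gamma_0$ from $B$ to the unit sphere by
$$\gamma_0(\xi)_i=p_i(\xi)^{1/2}\quad(i\in T),\qquad \gamma_0(\xi)_j=\xi_j\,(q^j_j)^{1/2}\quad(j\in J).$$
The squared coordinates of $\gamma_0(\xi)$ form the vector $p(\xi)$. By convexity of the norm, $F\circ\gamma_0\le b$ on $B$ and $F\circ\gamma_0\le a$ on $\partial B$.

Let $\mathcal H$ be the set of continuous maps from $B$ to the unit sphere that agree with $\gamma_0$ on $\partial B$, and put
$$c=\inf_{\gamma\in\mathcal H}\max_{\xi\in B}G(\gamma(\xi)).$$
Then $c\le b+\varepsilon$. For $\gamma\in\mathcal H$, the map $\xi\mapsto\big(\gamma(\xi)_j/(q^j_j)^{1/2}\big)_{j\in J}$ is the identity on $\partial B$. It has a zero, because $\partial B$ is not a retract of $B$. At that zero $\gamma(\xi)$ is supported in $T$, so $F(\gamma(\xi))\ge b$. Consequently
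$$c\ge b-\varepsilon>a+\varepsilon\ge\max_{\partial B}G\circ\gamma_0 .$$

Suppose that $c^2$ is not a critical value of $G^2$. Choose $\tau>0$ such that $c^2-\tau>(a+\varepsilon)^2$ and $[c^2-\tau,c^2+\tau]$ contains no critical value. The gradient flow then gives a retraction of $\{G^2\le c^2+\tau\}$ onto $\{G^2\le c^2-\tau\}$ [15, Theorem 3.1]. Some $\gamma\in\mathcal H$ takes values in the first set. Its composition with the retraction still belongs to $\mathcal H$, which contradicts the definition of $c$. Hence $c\in\sigma(\mathcal A)$ by Lemma 1(a). ∎

**Theorem 3.** *Let $\mathcal A=\mathcal D+\mathcal E$ with $\mathcal D$ slice-diagonal.*

(a) *If $t\ge\lambda^*(\mathcal E)$, every connected component of $\Gamma(t)$ contains a $C$-eigenvalue of $\mathcal A$. This applies to the three inclusion sets in (7).*

(b) *If $S\subseteq N$ is nonempty and $l=n-|S|$, then*
$$\operatorname{dist}\big(d_S,\sigma(\mathcal A)\big)\le(2l+1)\,\lambda^*(\mathcal E). \tag{8}$$

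(c) *For every $l\ge0$, the factor $2l+1$ in (8) is best possible in dimension $n=4l+2$.*

*Proof.* Put $\varepsilon=\lambda^*(\mathcal E)$ and start with $T=S$. As long as some $j\notin T$ satisfies $d_{T\cup\{j\}}\ge d_T-2\varepsilon$, add it to $T$. After at most $l$ steps Lemma 4 applies. Each step lowers $d_T$ by at most $2\varepsilon$, which proves (b). The intervals of radius $t$ about consecutive centres meet, so the $C$-eigenvalue found lies in the component of $d_S$. With the symmetry about $0$, this proves (a).

For (c), let $m=2l+1$, $n=2m$ and $M=2m+2$, and fix $\eta\in(1,2)$. Write $y=(u,z)\in\mathbb R^m\times\mathbb R^m$. For a large parameter $L$, define $\mathcal A$ by
$$
\begin{aligned}
(\mathcal Ayy)_j&=L(z_j^2-u_j^2)-M\|y\|^2\qquad(1\le j\le m),\\
(\mathcal Ayy)_{m+1}&=\sum_{j=1}^m2j\,(u_j^2+z_j^2)+2\eta\,u^Tz,
\end{aligned}
$$
with all other components zero. Let $\mathcal E$ correspond to the term $2\eta\,u^Tz$. Then $\mathcal D=\mathcal A-\mathcal E$ is slice-diagonal and $\lambda^*(\mathcal E)=\eta$.

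We first show that $\sigma(\mathcal A)$ misses $[1,2m+1]$ for large $L$. Suppose that, along a sequence $L\to\infty$, (1) has solutions with $\lambda$ in this interval. Then $x_i=0$ for $i>m+1$, and $x_{m+1}>0$ because the slice $A_{m+1}$ is positive definite. No pair $(u_j,z_j)$ vanishes, since otherwise $\lambda x_j=-M$, whereas $\lambda<M$.

Put $s=M\sum_{j\le m}x_j$. The equation $x\mathcal Ay=\lambda y$ shows that, for every $j\le m$, the number $\lambda$ is an eigenvalue of
$$\begin{pmatrix}2jx_{m+1}-s-Lx_j&\eta x_{m+1}\\ \eta x_{m+1}&2jx_{m+1}-s+Lx_j\end{pmatrix}.$$
That is,
$$(\lambda+s-2jx_{m+1})^2=\eta^2x_{m+1}^2+L^2x_j^2 .$$
The left side is bounded independently of $L$. Hence $x_j\to0$ for $j\le m$, $s\to0$ and $x_{m+1}\to1$. A limit point $\lambda_0\in[1,2m+1]$ then satisfies $|\lambda_0-2j|\ge\eta>1$ for all $j=1,\dots,m$, which is impossible.

Now let $S$ index all coordinates except $u_1,\dots,u_l$. We show that $d_S\to m+1$. Take $u_j=0$ for $j\ne l+1$, and
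$$u_{l+1}^2=\tfrac12(1-mM/L),\qquad z_j^2=u_j^2+M/L\quad(1\le j\le m).$$
This is a unit vector supported in $S$. The first $m$ components of $\mathcal Dyy$ vanish, and the next tends to $2(l+1)=m+1$. So $\limsup d_S\le m+1$.

Conversely, a unit vector supported in $S$ with $\|\mathcal Dyy\|=d_S$ satisfies $|Lz_j^2-M|\le d_S$ for $j\le l$. Hence $z_j\to0$ for these $j$, and component $m+1$ gives $\liminf d_S\ge m+1$.

Therefore $\liminf_{L\to\infty}\operatorname{dist}(d_S,\sigma(\mathcal A))\ge m=2l+1$. Letting $\eta\downarrow1$ proves (c). ∎

Together, Theorems 1 and 3 determine the order of the two-sided bound.

**Corollary 1.** *Let $c_n$ be the least constant such that, in dimension $n$, the Hausdorff distance between $\sigma(\mathcal D)$ and $\sigma(\mathcal D+\mathcal E)$ is at most $c_n\lambda^*(\mathcal E)$ whenever the slices of $\mathcal D$ commute. Then*
$$\frac{n-3}2\le c_n\le2n-1 .$$

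*Proof.* As in Theorem 1, we may take $\mathcal D$ slice-diagonal. The upper bound then follows from (5) and (8).

For the lower bound, take the largest $l$ with $4l+2\le n$, and pad the tensors of Theorem 3(c) with zeros. This adds at most the point $0$ to each spectrum, so $c_n\ge2l+1\ge(n-3)/2$. ∎

## 3. Numerical examples

We first apply Theorem 2 to two crystal tensors from [1, 2] and to one further tensor. Entries that are not specified, directly or by the symmetry $a_{ijk}=a_{ikj}$, are zero.

**(I)** The tensor $\mathcal A_{BaNiO_3}$ has $a_{113}=a_{223}=0.038385$ and
$$w_1=w_2=(0,0,6.89822)^T,\qquad w_3=(0,0,27.4628)^T .$$

**(II)** The tensor $\mathcal A_{KBi_2F_7}$, listed in full in [2, Section 3], has
$$
\begin{aligned}
w_1&=(12.64393,\ 2.59187,\ 1.51254)^T,\\
w_2&=(1.08802,\ 0.08263,\ 0.68235)^T,\\
w_3&=(4.14350,\ 0.81041,\ -0.23019)^T.
\end{aligned}
$$
Its off-diagonal entries give $\nu_{12}\approx0.26204$, $\nu_{13}\approx2.12971$ and $\nu_{23}\approx1.68157$, so that $\nu<2.845$.

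Table 1 compares the results with the radius $\rho_{\min}$ from [2] and with the $C$-eigenvalues computed in [1].

| | $\mathcal A_{BaNiO_3}$ | $\mathcal A_{KBi_2F_7}$ |
|---|---|---|
| $[0,\rho_{\min}]$ | $[0,\ 35.3787]$ | $[0,\ 20.2351]$ |
| centres $d_S$ | $6.8982,\ 27.4628$ | $1.2869,\ 4.2283,\ 12.9952$ |
| upper bound for $r$ | $0.0714$ | $3.742$ |
| $\Gamma(r)\cap[0,\infty)$ | $[6.826,6.970]\cup[27.391,27.535]$ | $[0,7.971]\cup[9.253,16.738]$ |
| positive $C$-eigenvalues | $6.8982,\ 27.4628$ | $0.5449,\ 4.4696,\ 13.5021$ |

Table 1. Inclusion sets for $|\lambda|$. The endpoints of $\Gamma(r)$ are rounded outwards.

For the other six crystals in [2] the off-diagonal entries dominate, and $\Gamma(r)$ is a single interval. In general, $\Gamma(r)$ should be combined with the known upper bounds for $\lambda^*$. What it adds to them is the gaps.

**(III)** Let $a_{123}=a_{213}=a_{312}=0.1$ and
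$$w_1=(20,0,0)^T,\qquad w_2=(0,15,0)^T,\qquad w_3=(-4,-4,7)^T .$$
To three decimals, the seven centres $d_S$ are
$$4.435,\quad 5.859,\quad 6.369,\quad 9,\quad 12,\quad 15,\quad 20,$$
and $r=1.6/\sqrt{74}<0.186$. The seven intervals are disjoint. They contain all nonnegative $C$-eigenvalues by Theorem 2, and each contains at least one by Theorem 3.

The last two examples show the limits of the theorems.

**(IV)** *The radius $\rho(\mathcal E)$ in (7) cannot be replaced by $\rho_{\min}(\mathcal E)$.* Let $n=49$, let $a_{1jk}=1$ for $j\neq k$, and let
$$w_1=(100,144,0,\dots,0)^T,\qquad w_j=(75,-12,0,\dots,0)^T\quad(j\ge2).$$
Then (1) holds with
$$\lambda=124,\qquad x=(1,0,\dots,0)^T,\qquad y=(2,1,\dots,1)^T/\sqrt{52}.$$
We have $d_{\{1\}}=\sqrt{30736}>172$, and $d_S\le\sqrt{5769}<76$ for every other $S$. So $\lambda$ is more than $48$ away from every centre, whereas $\rho_{\min}(\mathcal E)\le\max_jR^{(3)}_j(\mathcal E)=48$.

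**(V)** *Without commutativity, (5) fails for every constant, already for $n=2$.* For $y=(\cos\frac\phi2,\sin\frac\phi2)^T$, the functions $1$, $\cos\phi$ and $\sin\phi$ are quadratic forms in $y$. So we may define $\mathcal A_t$ by
$$\mathcal A_tyy=(2\cos\phi+2\sin\phi+t,\ \ \sin\phi-\cos\phi+2t)^T .$$
Then
$$\|\mathcal A_tyy\|^2=5+5t^2+3\sin2\phi+8t\sin\phi,$$
whose critical points are given by $12\cos^2\phi+8t\cos\phi-6=0$.

For $t=3/4$ the roots are $\cos\phi=\frac12$ and $\cos\phi=-1$. By Lemma 1(a), the second root gives the $C$-eigenvalue $\sqrt{125}/4$. For $t>3/4$ the negative root is less than $-1$, and the two remaining critical values tend to $\frac{125}{16}\pm\frac{9\sqrt3}2$ as $t\downarrow3/4$.

Thus the $C$-eigenvalue $\sqrt{125}/4$ of $\mathcal A_{3/4}$ stays a fixed distance away from $\sigma(\mathcal A_t)$, although $\lambda^*(\mathcal A_{3/4}-\mathcal A_t)=\sqrt5\,(t-\frac34)\to0$.

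## References

[1] Y. Chen, A. Jákli, L. Qi, The C-eigenvalue of third order tensors and its application in crystals, *J. Ind. Manag. Optim.* 19 (2023) 265–281. Earlier version: Spectral analysis of piezoelectric tensors, arXiv:1703.07937.

[2] C. Li, Y. Li, C-eigenvalues intervals for piezoelectric-type tensors, arXiv:1704.02153. Journal version, with Y. Liu: *Appl. Math. Comput.* 358 (2019) 244–250.

[3] H. Che, H. Chen, Y. Wang, C-eigenvalue inclusion theorems for piezoelectric-type tensors, *Appl. Math. Lett.* 89 (2019) 41–49.

[4] W. Wang, H. Chen, Y. Wang, A new C-eigenvalue interval for piezoelectric-type tensors, *Appl. Math. Lett.* 100 (2020) 106035.

[5] L. Xiong, J. Liu, A new C-eigenvalue localisation set for piezoelectric-type tensors, *East Asian J. Appl. Math.* 10 (2020) 123–134.

[6] X. Liu, S. Yin, H. Li, C-eigenvalue intervals for piezoelectric-type tensors via symmetric matrices, *J. Ind. Manag. Optim.* 17 (2021) 3349–3356.

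[7] X. Liu, D. Liu, Y. Shi, Perturbation bounds for the largest C-eigenvalue of piezoelectric-type tensors, arXiv:2307.10775.

[8] A. Auddy, M. Yuan, Perturbation bounds for (nearly) orthogonally decomposable tensors, arXiv:2007.09024.

[9] E. Evert, L. De Lathauwer, Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor, arXiv:2112.08283.

[10] F. L. Bauer, C. T. Fike, Norms and exclusion theorems, *Numer. Math.* 2 (1960) 137–141.

[11] X. Liu, C. Mo, Calculating C-eigenpairs of piezoelectric-type tensors via a Z-eigenpair method, *Appl. Math. Comput.* 426 (2022) 127124.

[12] F. C. Kirwan, *Cohomology of Quotients in Symplectic and Algebraic Geometry*, Princeton University Press, 1984.

[13] E. Robeva, A. Seigal, Singular vectors of orthogonally decomposable tensors, *Linear Multilinear Algebra* 65 (2017) 2457–2471.

[14] P. H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*, American Mathematical Society, 1986.

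[15] J. Milnor, *Morse Theory*, Princeton University Press, 1963.
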